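# Locality of the Function Spaces of Shallow and Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a function which is a neural network of finite norm near each point of a set must be such a network on the whole set. For one hidden layer and dimension $d\ge2$, we show that this fails on every compact set with non-empty interior, including balls and cubes. Thus the Barron and Radon BV spaces have no local characterization. We prove that shallow representations on the members of a finite open cover can be glued exactly when every hyperplane section of the domain lies in one member. For all sufficiently fine covers, gluing to accuracy $\epsilon$ increases the norm by a factor of order $\log(1/\epsilon)$ in the worst case. In contrast, the spaces of ReLU networks with two or more hidden layers are local on every compact set.

## 1 Introduction

Fix integers $d\ge2$ and $k\ge1$, and let $\sigma_k(t)=\max(0,t)^k$. A finite signed Borel measure $\mu$ on the unit sphere $S^d\subset\mathbb R^{d+1}$ defines a shallow network of infinite width,

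$$f_\mu(x)=\int_{S^d}\sigma_k(v\cdot(x,1))\,d\mu(v),\qquad x\in\mathbb R^d.\tag{1}$$

For a bounded set $E\subset\mathbb R^d$, the variation space $\mathcal K(E)$ consists of the functions for which

$$\|f\|_{\mathcal K(E)}=\inf\{\|\mu\|:\ f=f_\mu\text{ on }E\}\tag{2}$$

is finite, where $\|\mu\|$ is the total variation. Norms of this kind control approximation and estimation by shallow networks [1, 2]. When $k=1$, the norm (2) is a lower bound for the weight decay penalty $\frac12\sum_i(a_i^2+|v_i|^2)$ of any network $\sum_ia_i\sigma_1(v_i\cdot(x,1))$ representing $f$. Siegel and Xu [20] showed that on a bounded domain this space is the Barron space of [5] when $k=1$, and the restriction of the Radon BV space of [14, 16] for general $k$.

Deeper networks are described by the neural tree spaces of E and Wojtowytsch [6] (see also [12]). For compact $E$, write $\sigma=\sigma_1$ and set

$$\mathcal B_0=\{v\cdot(x,1):|v|\le1\},\qquad \mathcal B_L=\overline{\operatorname{conv}}\{\pm\sigma(g):g\in\mathcal B_{L-1}\},\tag{3}$$

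with the closure taken in $C(E)$. The space with unit ball $\mathcal B_L$ is denoted by $\mathcal W^L(E)$. It corresponds to networks with $L$ hidden layers and finite path norm, and $\mathcal W^1(E)$ is $\mathcal K(E)$ with $k=1$.

A basic problem is to recognize the members of these spaces. Call a space $X(E)$ *local* if $f\in X(E)$ whenever each point of $E$ is the center of a closed ball $B$ with $f\in X(E\cap B)$. Sobolev, Besov and spectral Barron spaces are local, and so is any space defined by a regularity condition which can be checked near each point. In one dimension, (2) is finite exactly when $f^{(k)}$ has bounded variation [19, 20], which is a local condition. In higher dimensions, the characterizations in [14, 16, 20] involve the Radon transform of an extension of $f$, and they do not reveal whether a local one exists.

The familiar reasons for a function on a ball not to be a Barron function are local. They include insufficient smoothness, the apex of a pyramid [14, 11], and a curved singular set [7, 18]. E and Wojtowytsch [7] observed that locality can fail on a non-convex domain: a hyperplane may meet the domain in two components, and a neuron cannot create a kink in only one of them. This mechanism is absent on convex sets. To our knowledge, locality has remained open for shallow networks on convex sets, and for deeper networks in general.

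An analogous question for *positive* measures was studied in convex geometry. Weil [22] proved that zonoids have no local characterization, and whether they can be recognized in neighborhoods of equators depends on the parity of the dimension (see [13]). These results concern the sign of the representing measure. They do not address whether a finite signed measure exists.

We settle the locality problem at every depth. Our first result determines exactly when shallow representations can be glued. Let $\Omega=U_1\cup\dots\cup U_m$ be a union of open sets, and write $\mathcal K_c(U)$ for the functions on $U$ which lie in $\mathcal K(E)$ for every compact $E\subset U$. We prove that

$$\bigcap_{i=1}^m\mathcal K_c(U_i)=\mathcal K_c(\Omega)\iff\text{every hyperplane section of }\Omega\text{ lies in some }U_i.\tag{4}$$

Next, we measure the failure of locality. For a cover of a compact set $E$ by bounded open sets $U_1,\dots,U_m$, let

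$$\operatorname{Cost}(\epsilon)=\sup_f\ \inf\{\|g\|_{\mathcal K(E)}:\ \|f-g\|_{C(E)}\le\epsilon\},\tag{5}$$

where $f$ ranges over the functions on $\bigcup_iU_i$ with $\|f\|_{\mathcal K(U_i)}\le1$ for all $i$. If there are two interior points of $E$ which do not lie in a common $\overline{U_i}$, then

$$\operatorname{Cost}(\epsilon)\asymp\log(1/\epsilon).\tag{6}$$

The proof shows that even extension by zero fails. For instance, some $C^k$ function supported in the unit ball lies in $\mathcal K$ on the ball of radius $100$, but not on the ball of radius $101$. So the infimum over extensions in the Radon BV characterization of [20] is needed even for compactly supported functions.

Finally, a second hidden layer restores locality. It is known that the product of two functions in $\mathcal W^L$ lies in $\mathcal W^{L+1}$ [6]. We show that for $L\ge2$ no additional layer is needed if one factor is shallower:

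$$\|fg\|_{\mathcal W^L(E)}\lesssim\|f\|_{\mathcal W^{L-1}(E)}\|g\|_{\mathcal W^L(E)}.\tag{7}$$

The constant depends only on $\max_{x\in E}|x|$. Partitions of unity can therefore be used in $\mathcal W^L$.

Our counterexamples combine two ideas from analysis. The first is the principle from tomography that local data determine the singularities of a measure only in certain frequency directions [17]. The second is that such directions cannot be separated boundedly in $L^1$, as in Ornstein's non-inequality [15, 9]. We implement it with Riesz products, which were used for Ornstein's problem in [8], and with a lacunary substitution as in [4].

Section 2 collects basic facts about $\mathcal K(E)$. Section 3 proves (4), Section 4 proves (6), and Section 5 treats deep networks. We close with some open questions.

## 2 Basic Properties of $\mathcal K(E)$

By weak-$*$ compactness of bounded sets of measures, the infimum in (2) is attained. For compact $E$, the unit ball of $\mathcal K(E)$ is the closed symmetric convex hull in $C(E)$ of the neurons $\sigma_k(v\cdot(x,1))$, and $\mathcal K(E)$ is a Banach space. These are the arguments of [20, Lemmas 1 and 3], with $C(E)$ in place of a Hilbert space (see also [6]).

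The norm is the same on $E$ and $\overline E$, and convergence in it implies pointwise convergence. By homogeneity of $\sigma_k$, a rigid motion changes the norm by a factor depending only on the size of its translation part. We use the convention $\hat\mu(\xi)=\int e^{-i\xi\cdot z}d\mu(z)$ and put $M=d+k+2$.

The following embedding is standard [2, 10].

**Lemma 1.** *Let $V$ be an open neighborhood of a compact set $E$. Then $\|f\|_{\mathcal K(E)}\le C(E,V)\|f\|_{C^M(V)}$.*

*Proof.* After multiplying by a cutoff, we may assume that $|\hat f(\xi)|\lesssim\|f\|_{C^M(V)}(1+|\xi|)^{-M}$. Every Schwartz function $h$ on $\mathbb R$ satisfies

$$h(t)=\frac1{k!}\int h^{(k+1)}(b)\,\sigma_k(t-b)\,db.\tag{8}$$

Applying this to a fixed cutoff times $\cos(|\xi|t+c)$ gives $\|\cos(\xi\cdot x+c)\|_{\mathcal K(E)}\lesssim(1+|\xi|)^{k+1}$. The result follows by Fourier inversion. $\square$

The measure in (2) is not unique. The next lemma shows that restricting it smoothly to a set of hyperplanes is nevertheless well defined, up to a smooth function.

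**Lemma 2.** *Let $\rho\in C^\infty(S^d)$ be even and let $V\subset\mathbb R^d$ be open. If $f_\nu=0$ on $V$, then $f_{\rho\nu}\in C^\infty(V)$. Moreover, for compact $E\subset V$ and $j\ge0$ we have $\|f_{\rho\nu}\|_{C^j(E)}\le C\|\nu\|$, with $C$ independent of $\nu$.*

*Proof.* For $X\in\mathbb R^{d+1}$ let $F_\nu(X)=\int\sigma_k(v\cdot X)d\nu(v)$. Then $|F_\nu(X)|\le\|\nu\||X|^k$, and $F_\nu$ vanishes on the open cone $\tilde V=\{t(x,1):t>0,\ x\in V\}$.

Choose an even $\theta\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and let

$$\tilde\rho(\xi)=(1-\theta(|\xi|))\,\rho(\xi/|\xi|).$$

This is a symbol of order zero. Hence the Fourier multiplier $\tilde\rho(D)$ acts on tempered distributions, and its convolution kernel is smooth away from the origin, with all derivatives rapidly decreasing at infinity [21, Chapter VI]. It follows that $\tilde\rho(D)F_\nu$ is smooth on $\tilde V$, and that each of its derivatives is $O(\|\nu\|)$ on compact subsets of $\tilde V$.

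For a Schwartz function $\phi$ on $\mathbb R^{d+1}$, let $\phi_v(t)$ be its integral over $\{v\cdot X=t\}$. We have $\widehat{\phi_v}(\tau)=\hat\phi(\tau v)$ and $\tilde\rho(\tau v)=\rho(v)(1-\theta(\tau))$. Therefore

$$(\tilde\rho(D)\phi)_v=\rho(v)\,(\phi_v-\theta(D)\phi_v).$$

Integrate this against $\sigma_k(t)\,dt\,d\nu(v)$. Since both multipliers are even, we obtain

$$F_{\rho\nu}(X)=\tilde\rho(D)F_\nu(X)+\int\rho(v)\,(\theta(D)\sigma_k)(v\cdot X)\,d\nu(v)$$

as distributions. The function $\theta(D)\sigma_k$ is smooth, so the last term is smooth with derivatives $O(\|\nu\|)$ on compact sets. Setting $X=(x,1)$ gives the result. $\square$

## 3 Characterization of the Covers which Admit Gluing

This section is devoted to the following theorem.

**Theorem 1.** *Let $U_1,\dots,U_m\subset\mathbb R^d$ be open sets with union $\Omega$. The following are equivalent.*

*(a) Every function on $\Omega$ which lies in $\mathcal K_c(U_i)$ for all $i$ lies in $\mathcal K_c(\Omega)$.*

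*(b) For every hyperplane $H$ there is an $i$ with $H\cap\Omega\subset U_i$.*

For example, let $U_i=\Omega\setminus\{p_i\}$ for distinct points $p_1,\dots,p_m\in\Omega$, with $m\ge2$. Then gluing is possible if and only if no hyperplane contains all the $p_i$.

*Proof that (b) implies (a).* Let $f$ be as in (a) and let $E\subset\Omega$ be compact. For $v\in S^d$, the compact set $Z_v=\{x\in E:v\cdot(x,1)=0\}$ lies in some $U_i$. Hence it lies in an open set $V$ whose closure is a compact subset of $U_i$. Since $E\setminus V$ is compact, the set $\{v':Z_{v'}\subset V\}$ is open and symmetric.

By compactness of $S^d$, there are finitely many such sets $V_j$ and a smooth even partition of unity $(\rho_j)$ on $S^d$ with

$$Z_v\subset V_j\quad\text{for all }v\in\operatorname{supp}\rho_j.$$

The $V_j$ cover $E$, because every point lies on a hyperplane. Choose $\mu_j$ with $f=f_{\mu_j}$ on $V_j$, and put $\mu=\sum_j\rho_j\mu_j$.

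Fix $x\in E$, say $x\in V_l$. Near $x$ we have

$$f-f_\mu=\sum_jf_{\rho_j(\mu_l-\mu_j)}.$$

If $x\in V_j$, the $j$-th term is smooth near $x$ by Lemma 2, applied on $V_l\cap V_j$. If $x\notin V_j$, then $v\cdot(x,1)\ne0$ on $\operatorname{supp}\rho_j$, so the $j$-th term is a polynomial near $x$. Thus $f-f_\mu$ is smooth in a neighborhood of $E$, and Lemma 1 gives $f\in\mathcal K(E)$. $\square$

For the converse, we first transfer the problem to trigonometric polynomials. On tori $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$, all integrals, convolutions and norms $\|\cdot\|_1$ use the uniform probability measure. The spectrum of a trigonometric polynomial is its set of frequencies.

Write $x=(s,y)\in\mathbb R^{d-1}\times\mathbb R$ and $\bar s=(s,1)\in\mathbb R^d$. Fix points $p_i=(s_i,0)$ for $1\le i\le m$, a radius $r>0$, and a closed ball $Q$ containing the open balls $B_i=B(p_i,r)$. Let $B=\bigcup_iB_i$, and define the open double cones

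$$\Gamma_i=\{\eta\bar s:\ \eta\ne0,\ |s-s_i|<r/4\},\qquad\Gamma=\bigcup_i\Gamma_i.$$

Choose $\delta>0$ such that $|z\cdot\bar s|\le r/4$ whenever $|z|\le2\delta$ and $(s,y)\in Q$. Fix a smooth probability density $\beta$ on $\mathbb R^d$ supported in $\{|z|<\delta\}$. For a real trigonometric polynomial $T$ on $\mathbb T^d$ and $\lambda\ge1$, consider the network

$$\mathcal N_\lambda T(x)=\int_{\mathbb R^d}\sigma_k(y-z\cdot\bar s)\,\beta(z)\,T(\lambda z)\,dz.\tag{9}$$

The next proposition says that frequencies in $\Gamma_i$ can be detected in $B_i$ and have almost no effect elsewhere.

**Proposition 1.** *The following hold, with constants independent of $T$, $R$ and $\lambda$.*

*(i) $\|\mathcal N_\lambda T\|_{\mathcal K(Q)}\lesssim\|T\|_1$.*

*(ii) If the spectrum of $T$ lies in $\Gamma_i$, then $\|\mathcal N_\lambda T\|_{C^M(Q\setminus B_i)}\lesssim\|T\|_1/\lambda$.*

*(iii) Let $T$ have mean zero, and let $R\ge0$ be a trigonometric polynomial with mean one and spectrum in $\Gamma\cup\{0\}$. Then*

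$$\|R*T\|_1\le2\|\mathcal N_\lambda T\|_{\mathcal K(B)}+C\|T\|_1/\lambda.$$

*Proof.* Put $u(z)=\beta(z)T(\lambda z)$. The set $\lambda\operatorname{supp}\beta$ is covered by $O(\lambda^d)$ period cells, so $\int|u|\lesssim\|T\|_1$. For $z=(a,b)\in\mathbb R^{d-1}\times\mathbb R$, let

$$v(z)=(1+|z|^2)^{-1/2}(-a,1,-b)\in S^d.$$

Then $\mathcal N_\lambda T=f_{\mu_0}$, where $\mu_0$ is the image of $(1+|z|^2)^{k/2}u(z)\,dz$ under $v$. Thus $\|\mu_0\|\lesssim\|T\|_1$, which proves (i).

For (ii), the substitution $t=y-a\cdot s-b$ gives

$$\mathcal N_\lambda T(x)=\iint\sigma_k(t)\,u(a,y-a\cdot s-t)\,da\,dt.\tag{10}$$

In particular, $\mathcal N_\lambda T$ is smooth. A frequency $n$ of $T$, with $\lambda n=\eta\bar s_0\in\Gamma_i$, contributes $\hat T(n)$ times

$$\iint\sigma_k(t)\,\beta(a,y-a\cdot s-t)\,e^{i\eta(a\cdot(s_0-s)+y-t)}\,da\,dt.$$

Taking at most $M$ derivatives in $x$ produces at most $M$ powers of $\eta$. Let $x\in Q\setminus B_i$. Then $|s-s_0|\ge r/4$ or $|y|\ge r/2$. In the first case we integrate by parts in $a$. In the second case $|t|\ge r/4$ on the support of the integrand, so $\sigma_k$ is smooth there and we integrate by parts in $t$.

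Each integration by parts gains a factor $|\eta|^{-1}\asymp|\lambda n|^{-1}$. The integral therefore has $C^M(Q\setminus B_i)$ norm $O(|\lambda n|^{-d-1})$. Since $|\hat T(n)|\le\|T\|_1$, summing over $n\in\mathbb Z^d\setminus\{0\}$ proves (ii).

For (iii), let $\mu$ attain the norm of $\mathcal N_\lambda T$ in $\mathcal K(B)$, so that $\|\mu\|\le\|\mu_0\|$. Fix a smooth even $\rho:S^d\to[0,1]$ which equals $1$ on $\{\pm v(z):|z|\le\delta\}$ and is supported in $\{\pm v(z):|z|\le2\delta\}$. By Lemma 2,

$$h:=f_{\rho\mu}-\mathcal N_\lambda T=f_{\rho(\mu-\mu_0)}$$

is smooth on $B$, and each of its derivatives is $O(\|T\|_1)$ on compact subsets of $B$.

Since $\sigma_k(-t)=(-1)^{k+1}\sigma_k(t)+(-t)^k$, there is a measure $\mu'$ on $\{|z|\le2\delta\}$ with $\|\mu'\|\le\|\mu\|$ such that

$$f_{\rho\mu}(x)-\int\sigma_k(y-z\cdot\bar s)\,d\mu'(z)$$

is a polynomial of degree at most $k$. Fix $s$ with $|s-s_i|\le r/4$, and let $\pi_s$ be the image of $\mu'-u\,dz$ under $z\mapsto z\cdot\bar s$. Then

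$$\partial_y^{k+1}h(s,\cdot)=k!\,\pi_s$$

as distributions on $\mathbb R$. The measure $\pi_s$ is supported in $[-r/4,r/4]$, and $\{|s-s_i|\le r/4,\ |y|\le r/2\}$ is a compact subset of $B_i$. Hence $\pi_s$ has a smooth density with $C^{d+1}$ norm $O(\|T\|_1)$, uniformly in $s$. As $\hat\pi_s(\eta)=\widehat{\mu'}(\eta\bar s)-\hat u(\eta\bar s)$, we conclude that

$$|\widehat{\mu'}(\xi)-\hat u(\xi)|\lesssim|\xi|^{-d-1}\|T\|_1,\qquad\xi\in\Gamma.\tag{11}$$

Now define, for $t\in\mathbb T^d$,

$$P(t)=\int R(t-\lambda z)\,d\mu'(z),\qquad P_0(t)=\int R(t-\lambda z)\,u(z)\,dz.$$

We have $\|P\|_1\le\|\mu\|$. The $n$-th Fourier coefficient of $P-P_0$ is $\hat R(n)(\widehat{\mu'}-\hat u)(\lambda n)$, and $|\hat R(n)|\le1$. By (11), $P-P_0$ is within $O(\|T\|_1/\lambda)$ of a constant.

Comparing Fourier coefficients also shows that $P_0=R*(T\beta_\lambda)$, where

$$\beta_\lambda(t)=\sum_{n\in\mathbb Z^d}\hat\beta(\lambda n)e^{in\cdot t}=1+O(1/\lambda).$$

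Thus $P-R*T$ is within $O(\|T\|_1/\lambda)$ of a constant in $L^1$. Since $R*T$ has mean zero, subtracting means gives $\|R*T\|_1\le2\|P\|_1+C\|T\|_1/\lambda$. This proves (iii). $\square$

It remains to find polynomials which have spectra in different cones but are close in $L^1$. We first build them in many variables. Given a coloring $c:\{1,\dots,N\}\to\{1,\dots,m\}$, we say that a trigonometric polynomial on $\mathbb T^N$ *has color $i$* if each of its frequencies is non-zero and has its last non-zero entry at a position of color $i$. The following is a martingale form of Ornstein's non-inequality (compare [15, 9]), for which we give a direct proof.

**Lemma 3.** *For every $m\ge1$ and $\kappa>0$ there are an $N$, a coloring, and real trigonometric polynomials $T_1,\dots,T_m$ on $\mathbb T^N$ such that $T_i$ has color $i$,*

$$\|T_1\|_1=1,\qquad\text{and}\qquad\|T_i-T_1\|_1\le\kappa\quad\text{for all }i.$$

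*Proof.* For $m=1$, take a multiple of $\cos t_1$. Suppose that $T_1,\dots,T_{m-1}$ satisfy the conclusion with $\kappa/2$. Put $A=\|T_1\|_\infty$ and choose an integer $J\ge4A/\kappa$.

Choose a Fejér kernel $\Phi$ of such high degree that, for some interval $G\subset\mathbb T$, both $|G|$ and $\int_{G^c}\Phi$ are at most $1/(4J)$. Integrating separately over $G$ and $G^c$ shows that for all real $\alpha,\alpha'$,

$$\int_{\mathbb T}|\alpha+\Phi(\tau)\alpha'|\,d\tau\ge\Big(1-\frac1{2J}\Big)(|\alpha|+|\alpha'|).\tag{12}$$

We use $J$ consecutive blocks of variables. The $j$-th block consists of a copy $t^{(j)}$ of the old variables, with their colors, followed by one variable $\tau_j$ of color $m$. Define

$$W_0=1,\qquad W_j=W_{j-1}\big(1-T_1(t^{(j)})/A\big)\Phi(\tau_j).$$

Each $W_j$ is non-negative and has mean one. Set

$$S_i=\sum_{j=1}^JW_{j-1}T_i(t^{(j)})\quad(i<m),\qquad S_m=\sum_{j=1}^JW_{j-1}\big(A-T_1(t^{(j)})\big)\big(\Phi(\tau_j)-1\big).$$

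Then $S_i$ has color $i$ for each $i\le m$. For $i<m$ we have $\|S_i-S_1\|_1\le J\kappa/2$. The difference $S_m-S_1$ telescopes to $A(W_J-1)$, so $\|S_m-S_1\|_1\le2A\le J\kappa/2$.

Let $\ell_j$ be the $L^1$ norm of the sum of the first $j$ terms of $S_1$. This sum has the form

$$T_1(t^{(1)})+\Phi(\tau_1)\big(1-T_1(t^{(1)})/A\big)S',$$

where $S'$ depends only on the later blocks and $\|S'\|_1=\ell_{j-1}$. By (12), $\ell_j\ge(1-\frac1{2J})(1+\ell_{j-1})$. Hence

$$\|S_1\|_1=\ell_J\ge J\Big(1-\frac1{2J}\Big)^J\ge\frac J2.$$

Dividing all the $S_i$ by $\|S_1\|_1$ finishes the induction. $\square$

To return to $\mathbb T^d$, fix vectors $\gamma_i\in\Gamma_i\cap\mathbb Z^d$. For an integer $q\ge2$ and a function $P$ on $\mathbb T^N$, let

$$P^\sharp(z)=P\big(q\,\gamma_{c(1)}\cdot z,\ q^2\gamma_{c(2)}\cdot z,\ \dots,\ q^N\gamma_{c(N)}\cdot z\big).$$

Suppose that $l\in\mathbb Z^N$ has entries bounded by $2D$ and last non-zero entry $l_n$. Then

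$$\sum_jl_jq^j\gamma_{c(j)}=l_nq^n\big(\gamma_{c(n)}+O(D/q)\big).$$

This vector lies in $\Gamma_{c(n)}$, and in particular is non-zero, once $q\ge q_0(D)$. The threshold $q_0(D)$ does not depend on $N$. So for $q\ge q_0(D)$, distinct frequencies with entries bounded by $D$ remain distinct. Polynomials $P,P'$ of degree at most $D$ in each variable therefore satisfy the following.

- **(P1)** $P^\sharp$ has the same mean as $P$, and $(P*P')^\sharp=P^\sharp*P'^\sharp$.
- **(P2)** The spectrum of $P^\sharp$ lies in $\Gamma\cup\{0\}$, and it lies in $\Gamma_i$ if $P$ has color $i$.

Approximating $|P|$ uniformly by trigonometric polynomials and using (P1) gives one more property.

- **(P3)** For fixed $P$, we have $\|P^\sharp\|_1\to\|P\|_1$ as $q\to\infty$.

*Proof that (a) implies (b).* Suppose that (a) holds, and that for some hyperplane $H$ there are points $p_i\in(H\cap\Omega)\setminus U_i$ for all $i$. We may assume that $H=\{y=0\}$. Let $E\subset\Omega$ be a compact neighborhood of these points.

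The functions in (a) form a Fréchet space under the seminorms $\|\cdot\|_{\mathcal K(F)}$, where $F$ is a compact subset of some $U_i$. By (a), restriction maps this space into $\mathcal K(E)$. The graph of this map is closed, since both topologies imply pointwise convergence. Hence there are compact sets $E_i\subset U_i$ with

$$\|f\|_{\mathcal K(E)}\le C\max_i\|f\|_{\mathcal K(E_i)}\tag{13}$$

for all such $f$. Choose $r$ so small that $\overline{B_i}\subset E\setminus E_i$ for each $i$. Choose $Q$ to contain $E$ and all the $E_i$ in its interior.

Given $\kappa>0$, take $T_1,\dots,T_m$ from Lemma 3. Let $R$ be a product of Fejér kernels on $\mathbb T^N$ with $\|R*T_1\|_1\ge3/4$. By (P1) and (P3), we can fix $q$ so large that (P2) applies and

$$\|R^\sharp*T_1^\sharp\|_1\ge\tfrac12,\qquad\|T_1^\sharp-T_i^\sharp\|_1\le2\kappa.$$

Let $f=\mathcal N_\lambda T_1^\sharp$ and let $\lambda\to\infty$. Proposition 1(iii) gives $\|f\|_{\mathcal K(E)}\ge\frac14-o(1)$. On the other hand,

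$$f=\mathcal N_\lambda(T_1^\sharp-T_i^\sharp)+\mathcal N_\lambda T_i^\sharp.$$

Parts (i) and (ii), together with Lemma 1, give $\|f\|_{\mathcal K(E_i)}\le C'\kappa+o(1)$, with $C'$ independent of $\kappa$. For small $\kappa$ this contradicts (13), and Theorem 1 follows. $\square$

## 4 The Cost of Gluing Shallow Networks

We now determine the order of the quantity (5).

**Theorem 2.** *Let $E$ be a compact set covered by bounded open sets $U_1,\dots,U_m$. Then, as $\epsilon\to0$,*

$$\operatorname{Cost}(\epsilon)\lesssim\log(1/\epsilon).$$

*If there are two interior points of $E$ which do not lie in a common $\overline{U_i}$, then also*

$$\operatorname{Cost}(\epsilon)\gtrsim\log(1/\epsilon).$$

*The lower bound remains true when the error in (5) is measured in $L^1(E)$.*

The upper bound rests on the following lemma, which says that a cutoff has bounded cost at each dyadic scale.

**Lemma 4.** *Let $E$ be a closed ball and let $\chi\in C_c^\infty(\mathbb R^d)$. If $\|f\|_{\mathcal K(E)}\le1$, then for each integer $J\ge1$ there is a $g$ with*

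$$\|g\|_{\mathcal K(E)}\le CJ,\qquad\|\chi f-g\|_{C(E)}\le C2^{-Jk},$$

*where $C$ is independent of $f$ and $J$.*

*Proof.* The functions $f$ which admit such a $g$ form a closed symmetric convex subset of $C(E)$, so it suffices to treat a single neuron. If its hyperplane misses $E$, the neuron agrees on $E$ with a polynomial with bounded coefficients, and Lemma 1 applies. Otherwise, after a rigid motion with bounded translation part, the neuron is $c\,\sigma_k(y)$ with $0<c\le1$. These motions keep $\chi$ in a bounded subset of the Schwartz space.

Choose a real even Schwartz function $\phi$ on $\mathbb R$ with $\hat\phi=1$ on $[-\frac12,\frac12]$ and $\operatorname{supp}\hat\phi\subset[-1,1]$. Write $\phi_\lambda(t)=\lambda\phi(\lambda t)$. Convolution with $\phi$ reproduces polynomials, so $\sigma_k-\sigma_k*\phi$ is bounded. The function $\psi=\sigma_k*(\phi_2-\phi)$ is Schwartz, with Fourier transform supported in $\frac12\le|\eta|\le2$. By homogeneity,

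$$\sigma_k(y)=(\sigma_k*\phi)(y)+\sum_{j=0}^{J-1}2^{-jk}\psi(2^jy)+O(2^{-Jk}).$$

The first term is smooth. It therefore suffices to show that

$$\|\lambda^{-k}\chi(s,y)\psi(\lambda y)\|_{\mathcal K(E)}\lesssim1\qquad\text{for }\lambda\ge1.\tag{14}$$

Let $\chi_\lambda$ be the convolution of $\chi$ with $\phi_{\lambda/4}$ in the variable $y$. Then $\|\chi-\chi_\lambda\|_{C^M}\lesssim\lambda^{-M}$, so by Lemma 1 we may replace $\chi$ by $\chi_\lambda$ in (14).

The functions $G(s,t)=\chi_\lambda(s,t/\lambda)\psi(t)$ form a bounded subset of the Schwartz space, and $\hat G(\xi,\eta)$ is supported in $\frac14\le|\eta|\le\frac94$. Substituting $\xi=\eta a$ in the inversion formula gives

$$G(s,t)=\int_{\mathbb R^{d-1}}G_a(t+a\cdot s)\,da,\qquad G_a(t)=\frac1{(2\pi)^d}\int\hat G(\eta a,\eta)\,|\eta|^{d-1}e^{i\eta t}\,d\eta.$$

By the support condition, the real function $G_a(t)$ is Schwartz in $(a,t)$, uniformly in $\lambda$. By (8),

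$$\lambda^{-k}G(s,\lambda y)=\frac1{k!}\iint G_a^{(k+1)}(b)\,\sigma_k\Big(y+\frac{a\cdot s-b}{\lambda}\Big)\,db\,da.$$

The norm of this function is at most $\iint|G_a^{(k+1)}(b)|(1+|a|+|b|)^k\,db\,da\lesssim1$. This proves (14). $\square$

For the lower bound we need a version of the construction of Section 3 in which $q$ does not grow with $N$. The $L^1$ estimate for sums of Riesz products in the next proof is of the type obtained in [3].

**Proposition 2.** *Let $B(p_1,2r)$ and $B(p_2,2r)$ have disjoint closures contained in the interior of a closed ball $Q_0$. There is a $C_0>1$ such that for every even $N\ge2$ there is an $f_N\in C_c^\infty(B(p_1,2r))$ with*

$$\|f_N\|_{\mathcal K(Q_0\setminus B(p_2,2r))}\le C_0,\qquad\|f_N\|_{\mathcal K(B)}\ge\frac N4-C_0,\qquad\|f_N\|_{C^{M+1}}\le C_0^N,$$

*where $B=B(p_1,r)\cup B(p_2,r)$.*

*Proof.* Since $d\ge2$, we may assume that $p_1,p_2\in\{y=0\}$. We use the notation of Section 3 with $m=2$ and with $Q_0$ in the interior of $Q$. Give the odd positions color $1$ and the even positions color $2$.

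Let $\Phi$ be a Fejér kernel and let $\Psi=\Phi*\Phi$. As the degree grows, $\Psi$ concentrates at the origin, so $\int\sqrt\Psi\to0$. Fix the degree so that $\int\sqrt\Psi<1/10$. By uniform approximation there is a trigonometric polynomial $\Theta\ge\sqrt\Psi$ with $\int\Theta\le1/10$. Let $D$ bound the degrees of $\Phi$ and $\Theta$, and fix $q\ge q_0(D)$.

Put $W_n=\prod_{j\le n}\Phi(t_j)$, with $W_0=1$, and define

$$T_1=\sum_{\substack{1\le n\le N\\ n\text{ odd}}}(W_n-W_{n-1}),\qquad T_2=-\sum_{\substack{1\le n\le N\\ n\text{ even}}}(W_n-W_{n-1}).$$

Then $T_i$ has color $i$ and $T_1-T_2=W_N-1$. Each $W_n^\sharp$ is non-negative with mean one, so

$$\|T_1^\sharp\|_1\le N,\qquad\|T_2^\sharp\|_1\le N,\qquad\|T_1^\sharp-T_2^\sharp\|_1\le2.\tag{15}$$

Take $R=W_N$ and put $V_n=\prod_{j\le n}\Psi(t_j)$. Then $R*T_1=\sum_{n=0}^{N-1}(-1)^{n+1}V_n$. Separating the largest term from the others gives the pointwise bound

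$$|R*T_1|\ge\sum_{n=0}^{N-1}V_n-2\sum_{0\le n<l<N}\min(V_n,V_l).$$

For $n<l$ we also have

$$\min(V_n,V_l)\le\sqrt{V_nV_l}\le V_n\prod_{n<j\le l}\Theta(t_j).$$

The last expression has degree at most $D$ in each variable and mean at most $10^{-(l-n)}$. Applying $\sharp$ and using (P1), we obtain

$$\|R^\sharp*T_1^\sharp\|_1\ge N-\frac{2N}9\ge\frac N2.\tag{16}$$

Now take $\lambda=N$ and let $F=\mathcal N_NT_1^\sharp$. By (15), (16) and Proposition 1(iii), $\|F\|_{\mathcal K(B)}\ge N/4-C$. Writing

$$F=\mathcal N_N(T_1^\sharp-T_2^\sharp)+\mathcal N_NT_2^\sharp,$$

parts (i) and (ii) and Lemma 1 give $\|F\|_{\mathcal K(Q_0\setminus B(p_2,2r))}\le C$.

Fix $\chi\in C_c^\infty(B(p_1,2r))$ equal to $1$ near $\overline{B_1}$, and set $f_N=\chi F$. By part (ii), $\|(1-\chi)F\|_{C^M(Q)}\le C$. Hence $\|F-f_N\|_{\mathcal K(Q_0)}\le C$, which proves the first two bounds.

Finally, $T_1^\sharp$ has at most $(2D+1)^N$ frequencies. Each has size $O(q^N)$ and a coefficient of modulus at most $N$. Differentiating (10) gives the third bound. $\square$

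*Proof of Theorem 2.* Let $f=f_{\mu_i}$ on $U_i$ with $\|\mu_i\|\le1$. Choose $\chi_i\in C_c^\infty(U_i)$ with sum $1$ on $E$. Then $f=\sum_i\chi_if_{\mu_i}$ on $E$. Applying Lemma 4 to each term, on a ball containing $E$ and with $J\asymp\log(1/\epsilon)$, gives the upper bound.

For the lower bound, let $p_1,p_2$ be the two points. Choose $r$ so small that the balls $B(p_1,2r)$ and $B(p_2,2r)$ lie in $E$, have disjoint closures, and each $U_i$ misses at least one of them. Let $Q_0$ contain every $\overline{U_i}$ in its interior, and take $f_N$ from Proposition 2. Then $\|f_N\|_{\mathcal K(U_i)}\le C_0$ for every $i$, since $f_N$ vanishes on those $U_i$ which miss the first ball.

Suppose that $\|f_N-g\|_{L^1(E)}\le\epsilon$. Let $\varphi_h$ be a standard mollifier supported in $B(0,h)$, with $h<\min(1,r/2)$. Translations by at most $h$ change the norm by a bounded factor, so

$$\|\varphi_h*g\|_{\mathcal K(B)}\lesssim\|g\|_{\mathcal K(E)}.$$

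Lemma 1, applied with the $r/2$-neighborhood of $B$, gives

$$\|\varphi_h*(f_N-g)\|_{\mathcal K(B)}\lesssim\epsilon h^{-M-d},\qquad\|f_N-\varphi_h*f_N\|_{\mathcal K(B)}\lesssim hC_0^N.$$

Therefore

$$\frac N4-C_0\lesssim\|g\|_{\mathcal K(E)}+\epsilon h^{-M-d}+hC_0^N.$$

Take $h=\epsilon^{1/(M+d)}$, and let $N$ be the largest even integer with $C_0^N\le1/h$. For small $\epsilon$ we obtain $\|g\|_{\mathcal K(E)}\gtrsim\log(1/\epsilon)$. Dividing $f_N$ by $C_0$ proves the lower bound for the $L^1$ error, and hence also for the uniform error. $\square$

The same functions yield a single counterexample to locality.

**Corollary 1.** *Let $E$ be compact, and let $D_1,D_2\subset E$ be open balls with disjoint closures. There is an $f\in C^k(\mathbb R^d)$ supported in $\overline{D_1}$ such that*

$$f\in\mathcal K(E\setminus D_2)\qquad\text{and}\qquad f\notin\mathcal K(E).$$

*In particular, $\mathcal K(E)$ is not local for any compact $E\subset\mathbb R^d$ with non-empty interior.*

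*Proof.* The $C^k$ functions supported in $\overline{D_1}$ which lie in $\mathcal K(E\setminus D_2)$ form a Banach space $Y$ under the sum of the two norms. Apply Proposition 2 with $B(p_i,2r)\subset D_i$ and with $E$ in the interior of $Q_0$.

The weak derivatives of any $f_\mu$ of order at most $k$ are $O(\|\mu\|)$ on $Q_0$. So the first bound in Proposition 2 shows that the $f_N$ are bounded in $Y$. The second shows that they are unbounded in $\mathcal K(E)$. By the closed graph theorem, some $f\in Y$ is not in $\mathcal K(E)$.

This $f$ vanishes near each point of $\overline{D_2}$, and every other point of $E$ has a neighborhood which misses $D_2$. Thus $f$ lies in $\mathcal K$ locally. $\square$

For $k=1$ this function is continuously differentiable, so it cannot be excluded from the Barron space by the structure theorems for singular sets in [7, 18].

## 5 Locality of $\mathcal W^L(E)$ for $L\ge2$

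In this section $E$ is any compact set, $A=\max_{x\in E}|(x,1)|$, and $\|\cdot\|_L$ is the norm of $\mathcal W^L(E)$.

We record some consequences of (3), all of which follow by induction on $L$. The elements of $\mathcal B_L$ are $1$-Lipschitz and bounded by $A$, so $\mathcal B_L$ is compact. We have $\|1\|_L\le1$ and $\|\sigma(g)\|_L\le\|g\|_{L-1}$. Since $\sigma\circ\sigma=\sigma$, we have $\mathcal B_L\subset\mathcal B_{L+1}$ for $L\ge1$. Finally, restriction to a compact subset of $E$ maps $\mathcal B_L$ onto the corresponding unit ball, because the image is compact and convex and contains the generators.

**Theorem 3.** *For $L\ge2$ we have*

$$\|fg\|_L\le12A^2\,\|f\|_{L-1}\|g\|_L.$$

*Consequently, $\mathcal W^L(E)$ is closed under multiplication by smooth functions, and it is local.*

*Proof.* By bilinearity and continuity, it suffices to consider $f=\sigma(h)$ with $h\in\mathcal B_{L-2}$ and $g=\sigma(u)$ with $u\in\mathcal B_{L-1}$. For real numbers $u$ and $h$ we have

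$$\sigma(u)\sigma(h)=\int_0^\infty\Big[\sigma\big(u-\sigma(t-h)\big)-\sigma\big(u-\sigma(-h)-t\big)\Big]dt.\tag{17}$$

Indeed, if $h\le0$, the two terms of the integrand coincide. If $h>0$, the first integrates to $h\sigma(u)+\int_0^\infty\sigma(u-t)\,dt$, and the second to $\int_0^\infty\sigma(u-t)\,dt$.

We apply (17) pointwise on $E$. Since $|u|,|h|\le A$, the integrand vanishes for $t\ge2A$. Both $u-\sigma(t-h)$ and $u-\sigma(-h)-t$ have $\mathcal W^{L-1}$ norm at most $2+t$. The Riemann sums of (17) converge uniformly on $E$ and $\mathcal B_L$ is closed, so

$$\|\sigma(u)\sigma(h)\|_L\le2\int_0^{2A}(2+t)\,dt=8A+4A^2\le12A^2.$$

This proves the product estimate. By Lemma 1 with $k=1$, smooth functions lie in $\mathcal W^1(E)\subset\mathcal W^{L-1}(E)$, so they are multipliers of $\mathcal W^L(E)$.

Now let $f$ lie in $\mathcal W^L$ locally. Cover $E$ by finitely many open balls $U_i$ with $f\in\mathcal W^L(E\cap\overline{U_i})$, and extend these restrictions to $f_i\in\mathcal W^L(E)$ with the same norms. Choose $\chi_i\in C_c^\infty(U_i)$ with sum $1$ on $E$. Then $f=\sum_i\chi_if_i$ on $E$, and

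$$\|f\|_L\le12A^2\sum_i\|\chi_i\|_{\mathcal W^1(E)}\,\|f\|_{\mathcal W^L(E\cap\overline{U_i})}<\infty.\qquad\square$$

The constants in the last estimate do not depend on the depth. In particular, for $k=1$, the functions which force shallow networks to have norm of order $\log(1/\epsilon)$ in Theorem 2 have exact representations of bounded norm with two hidden layers.

## 6 Conclusion

In dimension at least two and on a compact set with non-empty interior, the space $\mathcal W^L$ with $L\ge1$ is local if and only if $L\ge2$. Membership in the shallow spaces can be checked on neighborhoods of hyperplanes but not on neighborhoods of points, and the sharp cost of gluing over a fine cover is logarithmic in the accuracy.

Two questions remain. If every pair of points lies in a common member of the cover but some hyperplane section does not, then gluing fails by Theorem 1, and we do not know the order of its cost. We also do not know whether the product estimate of Theorem 3 holds when both factors have $L$ hidden layers.
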